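# Minimax explosion bias of the dispersion matrix in high dimension, at every level of contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure the explosion of an estimator $V$ of an $m\times m$ dispersion matrix $\Sigma$ by the ratio between the largest and the average eigenvalue of $\Sigma^{-1}V$. We construct an affine equivariant functional whose explosion bias over an $\varepsilon$-neighborhood is at most $(1-\varepsilon)^{-2}$, simultaneously for all $\varepsilon<1$. This is done for elliptical models with known location, and for the normal model with unknown location. At unimodal models the bound is within a factor two of the minimax bias among all functionals, and it is the exact limit of the minimax bias as $m\to\infty$. For the condition number, with known location and a unimodal model, the minimax bias is shown to be $\tan^2(\pi/(4(1-\varepsilon)))$ in every dimension $m\ge2$ when $0.499\le\varepsilon<1/2$.

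## 1. Introduction

Huber (1964) proved that the median has the smallest maximum bias among all equivariant location estimators at a symmetric unimodal model. For dispersion matrices, Adrover (1998) proved that the estimator of Tyler (1987) is bias-minimax among the M-estimators of Maronna (1976), when the location is known. He used the bias of Maronna and Yohai (1990), namely the condition number of $\Sigma^{-1}V$.

M-estimators break down at or before $\varepsilon=1/m$ [see also Dümbgen and Tyler (2005)], and Adrover's analysis shows how. Their worst values are proportional to $\operatorname{diag}(b,1,\dots,1)$: one eigenvalue explodes while the others stay together. We ask how much of this explosion is unavoidable when every estimator is allowed to compete.

Maronna, Stahel and Yohai (1992) obtained a dimension-free bias by means of projections. Chen, Gao and Ren (2018) showed that matrix depth attains the optimal order $\varepsilon$ for small $\varepsilon$, and Ozminkowski, Jiang and Neykov (2026) give rates under constraints. Adrover and Ruiz (2025) study explosion and implosion for the deepest scatter matrix, as Martin and Zamar (1993) did for scale. General lower bounds come from two-point arguments [He and Simpson (1993)], which minimum distance estimators match up to a factor two [Donoho and Liu (1988)]. These works do not identify a minimax bias among all matrix estimators. When the outliers are a majority, Ivkov and Kothari (2022) return a list of matrices rather than one.

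Our results are as follows. The upper bounds in 1 and 2 hold for all elliptical models with known location, and for the normal model with unknown location. All lower bounds assume a unimodal density.

1. The minimax explosion bias among all functionals lies between
$$\frac{m}{1+(m-1)(1-\varepsilon)^2}\qquad\text{and}\qquad \frac1{(1-\varepsilon)^2}.$$
One affine equivariant functional satisfies the upper bound for every $\varepsilon<1$. Thus a single matrix can have an explosion bias bounded independently of $m$, even when most of the data are outliers.

2. For $\varepsilon<1/2$, the same upper bound can be attained together with a dimension-free condition number. If the $k$ smallest eigenvalues are discarded, $0\le k\le m-2$, the minimax condition number is $(1-\varepsilon)^{-2}(1+O((k+1)^{-1/2}))$, uniformly in $m$ for fixed $\varepsilon$.

3. For known location and $0.499\le\varepsilon<1/2$, the minimax value of the full condition number is $\tan^2(\pi/(4(1-\varepsilon)))$ for every $m\ge2$.

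The first two results rest on a reverse triangle inequality for the precision matrices of models that are compatible with the same contaminated distribution.

Some questions are left open. We do not determine the minimax value of the full condition number for $\varepsilon<0.499$. The value in 1 is exact only as $m\to\infty$. We also make no claim of efficient computability.

Section 2 fixes the notation and Section 3 gives the inequality. Section 4 treats explosion and Section 5 the condition number. The proofs are in the Appendix.

## 2. Definitions and notation

Throughout, $m\ge2$ and $\mathscr E$ is the set of positive definite $m\times m$ matrices. We write $\|v\|_A=(v'Av)^{1/2}$. For a matrix $R$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$, put
$$e(R)=\frac{m\lambda_1}{\operatorname{tr}R},\qquad e_d(R)=\frac{\lambda_1}{(\det R)^{1/m}},\qquad \gamma_k(R)=\frac{\lambda_1}{\lambda_{m-k}}.$$
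All three are unchanged when $R$ is multiplied by a positive scalar. We have $1\le e\le m$ and $e\le e_d$, and $e=1$ only when the eigenvalues are equal. The condition number is $\gamma=\gamma_0$.

Let $x$ have a spherical distribution $F_0$ with no atom at $0$, and let $F_{t,\Sigma}$ be the distribution of $t+\Sigma^{1/2}x$. We consider two models.

**(K)** The location is $t=0$, and $F_0$ is arbitrary. Our functionals will not depend on $F_0$.

**(U)** The location $t$ is unknown, and $F_0$ is standard normal.

For the lower bounds we need the following condition, which holds in (U).

**(A)** $F_0$ has a density $f_0(z'z)$ with $f_0$ nonincreasing.

The *maximum bias* of an $\mathscr E$-valued functional $V$, for a criterion $\phi\in\{e,e_d,\gamma_k\}$, is
$$b(\phi,V,\varepsilon)=\sup\big\{\phi(\Sigma^{-1}V(G)) : G=(1-\varepsilon)F_{t,\Sigma}+\varepsilon H\big\}.$$
The supremum is over all parameters of the model and all distributions $H$. The *minimax bias* $b^*_m(\phi,\varepsilon)$ is its infimum over all functionals, equivariant or not. Since only the shape matters, equivariance is understood up to a positive factor. In (K) it refers to linear maps.

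A *cone* is a Borel set invariant under multiplication by positive scalars. Let $Q$ be a nonsingular normal distribution and $a>0$. We write $aQ\preceq G$ in the following cases:

- in (K), when $Q$ has mean zero and $aQ(C)\le G(C)$ for every cone $C$;
- in (U), when $aQ(C)\le G(C)$ for every Borel set $C$.

The *weight* of $\Sigma$ in $G$ is
$$w(\Sigma,G)=\sup\{a : aQ\preceq G\text{ for some }Q\text{ with covariance proportional to }\Sigma\},$$
with $\sup\emptyset=0$. The distributions $F_{0,\Sigma}$ and $N(0,\Sigma)$ agree on cones. Therefore, in both models,
$$G=(1-\varepsilon)F_{t,\Sigma}+\varepsilon H\quad\text{implies}\quad w(\Sigma,G)\ge1-\varepsilon. \tag{2.1}$$

For $0<\eta<1$, the set of shapes compatible with $G$ is
$$\mathscr S_\eta(G)=\{\Sigma\in\mathscr E:\det\Sigma=1,\ w(\Sigma,G)\ge1-\eta\}.$$

**LEMMA 2.1.** *The set $\mathscr S_\eta(G)$ is compact. The supremum defining $w(\Sigma,G)$ is attained whenever it is positive.*

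## 3. An inequality for compatible models

The first lemma compares one Gaussian function with the upper envelope of several. It places no restriction on their centers, heights or shapes.

**LEMMA 3.1.** *Let $q_i(z)=\|z-t_i\|_{A_i}^2+c_i$, $1\le i\le N$, be distinct polynomials with $A_i\in\mathscr E$. Put $g_i=\exp(-q_i/2)$ and $C_i=\{z:g_i(z)>g_k(z)\text{ for all }k\ne i\}$. Then, for every $j$ and every $v\in\mathbb R^m$,*
$$\|v\|_{A_j}\int g_j\ \le\ \sum_{i=1}^N\|v\|_{A_i}\int_{C_i}g_i .$$

Let $\mathscr A_N$ be the class of intersections of at most $N$ sets $\{q>0\}$, where $q$ is a polynomial of degree at most two.

**THEOREM 3.1.** *For $1\le j\le N$, let $a_j>0$, let $K_j\in\mathscr E$, and let $Q_j$ be a normal distribution with covariance proportional to $K_j^{-1}$. Suppose that*
$$\sum_j a_jQ_j(C_j)\le1\quad\text{for all disjoint }C_1,\dots,C_N\in\mathscr A_N. \tag{3.1}$$
*If all the $Q_j$ have mean zero, it is enough to assume (3.1) for cones. Then, for every $V\in\mathscr E$,*
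$$\sum_j a_j^2\,\lambda_1(K_jV)\ \le\ \lambda_1\Big(\sum_jK_jV\Big). \tag{3.2}$$

Condition (3.1) holds when $a_jQ_j\preceq G$ for all $j$. For arbitrary positive definite matrices, the sum of the largest eigenvalues can be nearly $m$ times the largest eigenvalue of the sum. For models whose $\varepsilon$-neighborhoods have a common point, (3.2) replaces $m$ by $(1-\varepsilon)^{-2}$.

A fixed point argument turns this bound on a sum into a bound for each model.

**COROLLARY 3.1.** *Under the assumptions of Theorem 3.1, there is a convex combination $K$ of $K_1,\dots,K_N$ such that $e(K_jK^{-1})\le a_j^{-2}$ for every $j$.*

## 4. Optimality for the explosion bias

Fix $\eta\in(0,1)$ and a distribution $G$ with $\mathscr S_\eta(G)\neq\emptyset$. Let $\mathscr K$ be the convex hull of $\{\Sigma^{-1}:\Sigma\in\mathscr S_\eta(G)\}$. This set is compact and $\log\det$ is strictly concave, so $\mathscr K$ has a unique element $K_G$ of largest determinant. Put
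$$L(V)=\operatorname{tr}(K_GV)-\log\det(K_GV)-m .$$
We define $V_\eta(G)$ as the minimizer of $L$ among the $V\in\mathscr E$ that satisfy
$$m\,w(\Sigma,G)^2\,\lambda_1(\Sigma^{-1}V)\le\operatorname{tr}(\Sigma^{-1}V)\qquad\text{for all }\Sigma\in\mathscr S_\eta(G). \tag{4.1}$$

**LEMMA 4.1.** *The constraints (4.1) have a solution with $V^{-1}\in\mathscr K$. The minimizer $V_\eta(G)$ exists, is unique and is affine equivariant.*

The parameter $\eta$ can be removed. Let $\bar w(G)=\sup_\Sigma w(\Sigma,G)$, which is positive in every $\varepsilon$-neighborhood with $\varepsilon<1$. Define
$$V_*(G)=V_{\eta(G)}(G),\qquad 1-\eta(G)=\min\{m^{-1/2},\ \bar w(G)/2\}.$$

**THEOREM 4.1.** *Consider model* (K) *or* (U).

(a) *The functional $V_*$ is affine equivariant, and $b(e,V_*,\varepsilon)\le(1-\varepsilon)^{-2}$ for all $0\le\varepsilon<1$. The same bound holds for $V_\eta$ when $\varepsilon\le\eta$.*

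(b) *Under* (A), *for every $0<\varepsilon<1$,*
$$\frac{m}{1+(m-1)(1-\varepsilon)^2}\le b^*_m(e,\varepsilon)\le\min\{m,\ (1-\varepsilon)^{-2}\}.$$
*In particular, $b_m^*(e,\varepsilon)\to(1-\varepsilon)^{-2}$ as $m\to\infty$.*

The case $\varepsilon=0$ says that $V_*$ is Fisher consistent for the shape. With $x=(1-\varepsilon)^{-2}$, the ratio of the two bounds in (b) is $(x+m-1)/\max\{x,m\}$, which is less than two. For $m=10$ and $\varepsilon=0.2$ the bounds are about $1.48$ and $1.56$. For $m=100$ and $\varepsilon=0.6$ they are about $5.94$ and $6.25$. Tyler's functional has broken down in both cases.

Theorem 4.1 does not control the smallest eigenvalues. Below one half they can be controlled without weakening the bound on explosion.

**THEOREM 4.2.** *Consider model* (K) *or* (U), *and let $0<\varepsilon\le\eta<1/2$. There is a constant $C$, depending only on $\eta$, such that for $0\le k\le m-2$,*
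$$b(\gamma_k,V_\eta,\varepsilon)\le\frac{\exp(C/\sqrt{k+1})}{(1-\varepsilon)^2},\qquad b(e_d,V_\eta,\varepsilon)\le\frac{\exp(C/m)}{(1-\varepsilon)^2}.$$
*Under* (A), *we have $b_m^*(\gamma_k,\varepsilon)\ge(1-\varepsilon)^{-2}$, and $b^*_m(e_d,\varepsilon)\to(1-\varepsilon)^{-2}$ as $m\to\infty$.*

Our functionals cannot be evaluated at an empirical distribution, but the explosion bound is attainable from samples. Let $G_n$ be the empirical distribution of $n$ independent observations from $G$, and put $N=m(m+1)/2$. Call a pair $(a,Q)$ *accepted* if
$$aQ(C)\le G_n(C)+n^{-1/3}\qquad\text{for all }C\in\mathscr A_N.$$
In (K), only centered $Q$ and only cones $C$ are used. Write $\Sigma_Q$ for the covariance of $Q$.

**COROLLARY 4.1.** *There is always a nonnegative definite matrix $V_n$ of trace one such that*
$$a^2e(\Sigma_Q^{-1}V_n)\le(1+Nn^{-1/3})^2$$
*for all accepted pairs. If $G=(1-\varepsilon)F_{t,\Sigma}+\varepsilon H$ in model* (K) *or* (U), *every such sequence satisfies $\limsup_n e(\Sigma^{-1}V_n)\le(1-\varepsilon)^{-2}$ almost surely.*

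## 5. The condition number near breakdown

We return to the criterion $\gamma$ used by Adrover. For $0<\varepsilon<1/2$, let
$$b_0(\varepsilon)=\tan^2\frac{\pi}{4(1-\varepsilon)} .$$

**THEOREM 5.1.** *Consider model* (K) *and assume* (A).

(a) *For every $0<\varepsilon<1/2$, we have $b_0(\varepsilon)\le b_m^*(\gamma,\varepsilon)\le b_0(\varepsilon)^2$.*

(b) *If $0.499\le\varepsilon<1/2$, then $b_m^*(\gamma,\varepsilon)=b_0(\varepsilon)$ for every $m\ge2$. The minimum is attained by an equivariant functional that depends on $\varepsilon$ but not on $F_0$.*

Part (a) is the usual two-point argument, with its usual gap. The interval in (b) is short, but it gives the exact rate of divergence in every dimension:
$$b_m^*(\gamma,\varepsilon)\sim\frac{4}{\pi^2(1-2\varepsilon)^2}\qquad\text{as }\varepsilon\uparrow1/2 .$$

## APPENDIX

We use the theorem of Knaster, Kuratowski and Mazurkiewicz (1929) in the following form.

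**(KKM)** *Let $D_1,\dots,D_N$ be closed subsets of the simplex $\{r\ge0:\sum_ir_i=1\}$. If every $r$ lies in some $D_i$ with $r_i>0$, then the $D_i$ have a common point.*

**PROOF OF LEMMA 2.1.** For $a>0$, let $\Theta_a$ be the set of parameters $(t,\Sigma)$ such that $aN(t,\Sigma)\preceq G$. In (K) we require $\det\Sigma=1$, which loses nothing. The set $\Theta_a$ is closed, because normal distributions depend continuously on their parameters in total variation.

Let $f_1,\dots,f_N$ be normal densities with distinct parameters in $\Theta_a$. The regions where each of them is the largest are disjoint. In (K) they are cones, since the determinants are equal. Hence
$$\frac1a\ge\int\max_if_i\ge N-\sum_{i<j}\int\min(f_i,f_j). \tag{A.1}$$
If $\ell_1,\dots,\ell_m$ are the logarithms of the eigenvalues of $\Sigma_i^{-1}\Sigma_j$, then
$$\int\min(f_i,f_j)\le\int\sqrt{f_if_j}=\prod_{k}\cosh(\ell_k/2)^{-1/2}\,\exp\Big(-\tfrac14\|t_i-t_j\|^2_{(\Sigma_i+\Sigma_j)^{-1}}\Big). \tag{A.2}$$
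This tends to zero when one parameter is fixed and the other leaves every compact set. If $\Theta_a$ were not compact, we could therefore choose arbitrarily many of its elements so that the last sum in (A.1) is less than one. This is impossible. Both assertions follow from the compactness of the nested sets $\Theta_a$. □

**PROOF OF LEMMA 3.1.** Take $v$ of length one and put $k_i=\|v\|_{A_i}$. For almost every $y\perp v$, the restrictions of the $q_i$ to the line $y+sv$ are distinct. Write them as $k_i^2(s-s_i)^2+d_i$. Let $d=\min_id_i$ and
$$\rho(s)=\min_i\big(k_i^2(s-s_i)^2+d_i-d\big)^{1/2}.$$
The function $\rho$ is Lipschitz, and $|\rho'|\le k_i$ almost everywhere on the part of the line in $C_i$. It vanishes at some point and tends to infinity at both ends of the line. Therefore
$$\sum_ik_i\int_{\{s:\,y+sv\in C_i\}}g_i\,ds\ \ge\ \exp(-d/2)\int|\rho'|\exp(-\rho^2/2)\,ds\ \ge\ \sqrt{2\pi}\,\exp(-d/2).$$
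The last expression is at least $\sqrt{2\pi}\exp(-d_j/2)=k_j\int g_j(y+sv)\,ds$. Integrating over $y$ gives the result. □

**PROOF OF THEOREM 3.1.** The change of variables $z\mapsto V^{-1/2}z$ reduces the statement to $V=I$. If several $K_j$ are proportional, replace them by their sum and keep the pair $(a_j,Q_j)$ with the largest $a_j$. This preserves (3.1) and the right side of (3.2), and it does not decrease the left side. We may thus assume that no two $K_j$ are proportional.

Put
$$p_j=\frac{a_j^2\lambda_1(K_j)}{\sum_ia_i^2\lambda_1(K_i)},\qquad B_j=\frac{K_j}{a_j^2\lambda_1(K_j)},\qquad \lambda=\lambda_1\Big(\sum_jp_jB_j\Big).$$
Then $\lambda_1(B_j)=a_j^{-2}$, and (3.2) is the assertion $\lambda\ge1$.

*Step 1: a family of partitions.* For $r$ in the simplex we define functions $g_i$, with $g_i=0$ when $r_i=0$. When $r_i>0$ there are two cases.

- If all the means are zero, put $s_i=1/r_i$ and $g_i(z)=\exp(-s_i^2z'B_iz/2)$.
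- Otherwise, define $s_i>0$ by requiring that $Q_i$ have inverse covariance $s_i^2B_i$. Let $g_i$ be $r_i/s_i$ times the density of $Q_i$.

In both cases $g_i$ has the form used in Lemma 3.1, with $A_i=s_i^2B_i$. Let $C_i$ be the region where $g_i$ is strictly the largest, and put
$$\pi_i=s_i\int g_i,\qquad \beta_i=s_i\int_{C_i}g_i=\pi_iQ_i(C_i).$$
Both are set to zero when $r_i=0$. In the first case the last equality holds because $C_i$ is a cone.

The number $\pi_i$ is a constant multiple of $r_i^{m-1}$ in the first case, and equals $r_i$ in the second. Two nonzero $g_i$ coincide only on a null set, because the $B_i$ are not proportional. By dominated convergence, each $\beta_i$ is continuous on the closed simplex. Also, $\Lambda=\sum_i\beta_i$ is positive.

*Step 2: choice of the partition.* The closed sets $D_i=\{r:\beta_i\ge p_i\Lambda\}$ satisfy the assumption of (KKM), since
$$\sum_{i:\,r_i>0}\beta_i=\Lambda\ge\sum_{i:\,r_i>0}p_i\Lambda .$$
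At a common point we must have $\beta_i=p_i\Lambda$ for all $i$. In particular all $r_i$ are positive, and the $C_i$ belong to $\mathscr A_N$. Fix such a point.

*Step 3: the bound.* Apply Lemma 3.1 with $v$ a unit eigenvector for the largest eigenvalue of $B_j$. By concavity of the square root,
$$\frac{\pi_j}{a_j}\le\sum_i\beta_i\|v\|_{B_i}=\Lambda\sum_ip_i\|v\|_{B_i}\le\Lambda\sqrt\lambda .$$
It follows that
$$a_jQ_j(C_j)=\frac{a_jp_j\Lambda}{\pi_j}\ge\frac{p_j}{\sqrt\lambda}.$$
Summing over $j$ and using (3.1), we get $\lambda\ge1$. □

**PROOF OF COROLLARY 3.1.** For $r$ in the simplex, let $V_r=(\sum_ir_iK_i)^{-1}$. Apply Theorem 3.1 to the matrices $r_jK_j$ with $r_j>0$. This gives
$$\sum_jr_ja_j^2\lambda_1(K_jV_r)\le1=\sum_jr_j\frac{\operatorname{tr}(K_jV_r)}m .$$
Thus $r$ belongs to the closed set $D_j=\{r:a_j^2e(K_jV_r)\le1\}$ for some $j$ with $r_j>0$. The conclusion follows from (KKM). □

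**PROOF OF LEMMA 4.1.** By Lemma 2.1 and Corollary 3.1, any finite number of the constraints (4.1) have a common solution with $V^{-1}\in\mathscr K$. The constraints are closed and $\mathscr K$ is compact, so all of them have such a solution.

Each constraint is convex in $V$, since $\lambda_1(\Sigma^{-1/2}V\Sigma^{-1/2})$ is convex and the trace is linear. The function $L$ is strictly convex, with compact sublevel sets in $\mathscr E$. Hence it has a unique constrained minimizer.

Finally, consider an affine map with linear part $A$, and put $\tilde A=A/|\det A|^{1/m}$. The map sends each compatible shape $\Sigma$ to $\tilde A\Sigma\tilde A'$ and preserves its weight. By uniqueness, it acts in the same way on $K_G^{-1}$ and on $V_\eta(G)$. □

**PROOF OF THEOREM 4.1.** (a) The bound for $V_\eta$ follows from (2.1) and (4.1). It applies to $V_*$ when $1-\varepsilon\ge m^{-1/2}$, since then $\varepsilon\le\eta(G)$. In the remaining case, $e\le m\le(1-\varepsilon)^{-2}$ automatically. Equivariance holds because $\eta(G)$ is invariant.

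(b) The upper bound follows from (a) and $e\le m$. For the lower bound, let $V$ be any functional and put $a=1-\varepsilon$. Let $l_1\ge\dots\ge l_m$ be the eigenvalues of $V(F_0)$, and let $v$ be a unit eigenvector for $l_1$. Take
$$\Sigma=I-(1-a^2)vv'.$$
By (A), the density of $F_{0,\Sigma}$ satisfies
$$a^{-1}f_0(z'\Sigma^{-1}z)\le a^{-1}f_0(z'z).$$
So $F_0$ belongs to the $\varepsilon$-neighborhood of $F_{0,\Sigma}$. The eigenvalues of $\Sigma^{-1}V(F_0)$ are $a^{-2}l_1,l_2,\dots,l_m$. Hence
$$e(\Sigma^{-1}V(F_0))\ge\frac{m}{1+(m-1)a^2},\qquad \gamma_k(\Sigma^{-1}V(F_0))\ge a^{-2}\quad(k\le m-2). \tag{A.3}$$
□

**PROOF OF THEOREM 4.2.** The constants $C_1,C_2,C_3$ below depend only on $\eta$. Put $\tau=(1-2\eta)/(1-\eta)>0$.

By (A.1), two densities with parameters in $\Theta_{1-\eta}$ satisfy $\int\min(f_1,f_2)\ge\tau$. Then (A.2) and the inequality $\cosh^2(\ell/2)\ge1+\ell^2/4$ give $\sum_k\ell_k^2\le4\tau^{-4}$. Normalizing the determinants subtracts from the $\ell_k$ their mean, which does not increase this sum. Consequently, for $\Sigma_1,\Sigma_2\in\mathscr S_\eta(G)$,
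$$\operatorname{tr}(\Sigma_1^{-1}\Sigma_2)-m=\sum_k\big(\exp(\ell_k)-1-\ell_k\big)\le C_1 .$$
The function $\operatorname{tr}(K_1K_2^{-1})$ is linear in $K_1$ and convex in $K_2$. It is therefore at most $m+C_1$ on $\mathscr K\times\mathscr K$. Since $K_G$ has the largest determinant in $\mathscr K$, we obtain
$$L(K^{-1})\le C_1\qquad\text{for all }K\in\mathscr K.$$

Let $\Sigma$ be the true shape, with determinant one, and let $V=V_\eta(G)$. By (2.1) and Lemma 4.1, both $L(\Sigma)$ and $L(V)$ are at most $C_1$.

Recall that $(\sum_k\log^2\lambda_k(A^{-1}B))^{1/2}$ is a metric on $\mathscr E$ [Bhatia (2007), Chapter 6]. On the set where $x-1-\log x\le C_1$, the function $\log^2x$ is bounded by a constant multiple of $x-1-\log x$. Thus $\Sigma$ and $V$ are both within a bounded distance of $K_G^{-1}$. By the triangle inequality, the eigenvalues $\lambda_i$ of $\Sigma^{-1}V$ satisfy
$$\sum_i\log^2\lambda_i\le C_2^2 .$$
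With $\bar\lambda$ denoting their average, this yields
$$\lambda_{m-k}\ge\exp\Big(-\frac{C_2}{\sqrt{k+1}}\Big),\qquad \bar\lambda\le1+\frac{C_3}{\sqrt m},$$
and
$$\log\bar\lambda-\frac1m\sum_i\log\lambda_i\le\frac1m\sum_i(\lambda_i-1-\log\lambda_i)\le\frac{C_3}m .$$
Theorem 4.1(a) gives $\lambda_1\le(1-\varepsilon)^{-2}\bar\lambda$, and the two upper bounds follow. The remaining assertions follow from (A.3) and $e\le e_d$. □

**PROOF OF COROLLARY 4.1.** Any $N$ accepted pairs satisfy (3.1) once their weights are divided by $1+Nn^{-1/3}$. By Corollary 3.1, the corresponding $N$ constraints have a common solution.

Each constraint defines a compact convex subset of the nonnegative definite matrices of trace one. These lie in an affine space of dimension $N-1$, so Helly's theorem provides $V_n$.

The class $\mathscr A_N$ has finite VC dimension. By the inequality of Vapnik and Chervonenkis (1971) and the Borel–Cantelli lemma, almost surely $\sup_{\mathscr A_N}|G_n-G|\le n^{-1/3}$ for all large $n$. The pair $(1-\varepsilon,N(t,\Sigma))$ is then accepted, and the bound follows. □

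For Theorem 5.1, write $P_\Sigma=N(0,\Sigma)$ and
$$h(\Sigma_1,\Sigma_2)=\log\gamma(\Sigma_1^{-1}\Sigma_2),\qquad \omega(d)=\frac4\pi\arctan\exp(-d/4).$$
The function $h$ is symmetric and satisfies the triangle inequality. The function $\omega$ is decreasing.

**LEMMA A.1.** *Let $h(\Sigma_1,\Sigma_2)=d$.*

(a) *There is a cone $U=\{z:|x'z|>|y'z|\}$ with $P_{\Sigma_1}(U^c)=P_{\Sigma_2}(U)=\omega(d)/2$. In particular, the two densities satisfy $\int\min(f_1,f_2)\le\omega(d)$.*

(b) *If membership in a cone $C$ depends only on $n$ linear forms, then $P_{\Sigma_2}(C)\le\exp((n-1)d/2)\,P_{\Sigma_1}(C)$.*

**PROOF.** (a) Diagonalize the two matrices simultaneously, and take the coordinates with the extreme variance ratios. After rescaling, their quotient is Cauchy with scale $\exp(d/4)$ under $P_{\Sigma_1}$ and with scale $\exp(-d/4)$ under $P_{\Sigma_2}$.

(b) We may assume that the forms are linearly independent. Let $S_1,S_2$ be their covariance matrices. Since $C$ is a cone, we may rescale so that $\lambda_1(S_1^{-1}S_2)=1$. The other $n-1$ eigenvalues are then at least $\exp(-d)$. Hence the ratio of the marginal densities is at most $(\det S_1/\det S_2)^{1/2}\le\exp((n-1)d/2)$. □

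**PROOF OF THEOREM 5.1.** *Lower bound.* Put $s=b_0(\varepsilon)^{1/2}$ and $\Sigma_\pm=\operatorname{diag}(s^{\pm1},s^{\mp1},1,\dots,1)$. Let $f_\pm$ be the densities of $F_{0,\Sigma_\pm}$. By (A), $f_+\ge f_-$ where $|z_1|>|z_2|$, and $f_+\le f_-$ elsewhere. Thus
$$\int\max(f_+,f_-)=\frac4\pi\arctan s=\frac1{1-\varepsilon}.$$
The density $(1-\varepsilon)\max(f_+,f_-)$ therefore lies in both neighborhoods. Since $h(\Sigma_+,\Sigma_-)=2\log b_0(\varepsilon)$, every matrix is at distance at least $\log b_0(\varepsilon)$ from one of $\Sigma_\pm$.

*Reduction of the upper bounds.* Put $r=\log b_0(\varepsilon)$, so that $(1-\varepsilon)^{-1}=2-\omega(2r)$. For $\Sigma_j\in\mathscr S=\mathscr S_\varepsilon(G)$ and disjoint cones $C_j$, we have
$$\sum_jP_{\Sigma_j}(C_j)\le2-\omega(2r). \tag{A.4}$$
Choose $\Sigma_1,\Sigma_2\in\mathscr S$ at the largest distance $D$. Lemma A.1(a) and (A.4) give $D\le2r$. Selecting any member of $\mathscr S$ therefore proves the upper bound in (a).

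For (b), it suffices to show that the set
$$\{V:h(\Sigma,V)\le r\text{ for all }\Sigma\in\mathscr S\}$$
is nonempty. This set is convex and closed in $\mathscr E$, so minimizing $L$ over it gives an equivariant functional, as in Lemma 4.1. If $D\le r$, the set contains $\Sigma_1$. Assume from now on that $D>r$, and put $q=\omega(D)/2$.

Since $\varepsilon\ge0.499$, we have $\omega(2r)=(1-2\varepsilon)/(1-\varepsilon)\le0.004$. This gives $\exp(-r/4)\le0.057$, and hence $q\le(2/\pi)(0.057)<1/27$.

*Every compatible shape is close to $\Sigma_1$ or $\Sigma_2$.* Let $\Sigma\in\mathscr S$. By symmetry we may suppose that $\delta=h(\Sigma,\Sigma_1)\le h(\Sigma,\Sigma_2)$. We claim that
$$D+2\delta\le2r. \tag{A.5}$$
This is already known if $\delta=0$. Otherwise put $u=\exp(\delta/2)>1$.

Applying (A.1) to the three shapes gives $2\omega(\delta)+2q\ge1$. Since $(4/\pi)\arctan(1/3)<1/2-1/27$, it follows that $u<9$.

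Let $U$ be the cone of Lemma A.1(a) for $(\Sigma_1,\Sigma_2)$, and let $T$ be the one for $(\Sigma,\Sigma_1)$. By (A.4),
$$\begin{aligned}2-\omega(2r)&\ge P_{\Sigma_2}(U^c)+P_{\Sigma_1}(U\setminus T)+P_\Sigma(U\cap T)\\&=2-2q+(1-\omega(\delta))-\Delta,\end{aligned} \tag{A.6}$$
where $\Delta=P_\Sigma(T\setminus U)-P_{\Sigma_1}(T\setminus U)$.

Lemma A.1(b), applied to $T\setminus U$ with $n=4$ and to $U^c$ with $n=2$, gives
$$\Delta\le q\min\{u^3-1,\ u\}.$$
We also have
$$1-\omega(\delta)=\frac2\pi\arcsin\frac{u-1}{u+1}\ge\frac2\pi\cdot\frac{u-1}{u+1}.$$
Moreover, for $1<u\le9$,
$$(u+1)\Big[\min\Big\{u^2+u+1,\ \frac u{u-1}\Big\}+\frac2u\Big]\le17<\frac{2}{\pi q}.$$
Indeed, for $u\le3/2$ the left side is at most $2.5\,(4.75+2)<17$. For $3/2\le u\le9$ it is at most $u+4+2/(u-1)+2/u$, a convex function that is below $14$ at both endpoints.

The last three displays imply $1-\omega(\delta)-\Delta\ge2q(1-1/u)$. Substituting in (A.6) and using the concavity of $\arctan$ on $[0,\infty)$, we get
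$$\omega(2r)\le\frac{2q}u\le\omega(D+2\delta).$$
This proves (A.5).

Finally, the geometric mean of $\Sigma_1$ and $\Sigma_2$ is at distance $D/2$ from each of them. By (A.5), it is within distance $r$ of every $\Sigma\in\mathscr S$. □
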